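# Tight Wasserstein Generalization Bounds without Binarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic and Wasserstein generalization bounds become exactly tight once each loss is randomly rounded to one bit (Dong et al., 2025). Rounding, however, erases everything about the training and test losses except their means. We ask how much is erased, and show that the answer is set by the optimization error. For any learning algorithm and any loss in $[0,1]$, the Wasserstein bound on the unrounded loss, even conditioned on the evaluated sample, exceeds the generalization error by at most twice the optimization error plus $2/\sqrt n$. The coefficient of the optimization error and the rate are both optimal. Our main lemma, a one-sided comparison of empirical processes, also gives converse bounds for whole hypotheses and, under label noise, for multiclass predictions. A second argument covers unbounded losses and gives a high-probability version that holds simultaneously for all hypotheses, with no complexity term.

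## 1. Introduction

A learning algorithm generalizes if its output behaves alike on training and test samples. This likeness can be measured by mutual information (Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020) or by Wasserstein distance (Lopez & Jog, 2018; Rodríguez Gálvez et al., 2021). The resulting bounds can be loose, because two distributions may differ greatly while their means agree. Mutual information bounds can fail to vanish even for gradient descent on convex problems (Haghifam et al., 2023).

Dong et al. (2025) remove the slack by binarizing the loss, which turns their Jensen-Shannon and Wasserstein bounds into identities. A binary variable is determined by its mean, so the binarized quantities depend only on the empirical and population risks. They no longer say whether the tails of the loss generalize, whether the predictions do, or whether individual training samples can be recognized.

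This leads to our question: **how much does binarization discard?** In general it can discard everything. An algorithm may have loss $\frac12$ on every training sample and a fair coin as its test loss, so that the binarized bound is zero although membership is evident.

We show that, in Wasserstein distance, an algorithm can behave this way only by optimizing poorly. Write $\overline{\mathrm{gen}}$ for the expected generalization error and $\overline{\mathrm{opt}}$ for the expected suboptimality in any regularized empirical risk. Our contributions are the following.

- We prove a comparison lemma (Lemma 3.2) that bounds transport costs by $\overline{\mathrm{gen}}+\overline{\mathrm{opt}}+1/\sqrt n$. It needs no convexity, stability or capacity assumption.
- We show that the unbinarized single-loss Wasserstein bound is at most $\overline{\mathrm{gen}}+2\,\overline{\mathrm{opt}}+2/\sqrt n$ (Theorem 3.3). Up to the last term, equality can be approached for every pair of training and test loss distributions.
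- We obtain converse bounds for predicted probability vectors (Theorem 3.6) and for hypotheses (Theorem 3.8).
- We prove a high-probability version that is uniform over an arbitrary hypothesis class (Theorem 4.2). Its deviation constant is optimal even for a single hypothesis.
- We treat unbounded losses (Theorem 4.3) and replace the level-by-level precondition of Dong et al. (2025, Corollary 3.12) with an explicit error term (Corollary 4.4).

## 2. Preliminaries

We write $x_+=\max(x,0)$ and $[N]=\{1,\dots,N\}$. Logarithms are natural, $D_{\mathrm{TV}}$ is total variation, and $d_{\mathrm{JS}}(p\|q)$ is the Jensen-Shannon divergence between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$. For distributions on the real line, the Wasserstein distance is
$$\mathbb W(P,Q)=\int|P((s,\infty))-Q((s,\infty))|\,ds .$$

### 2.1. Generalization and Optimization Errors

An algorithm maps a dataset $\mathbf Z=(Z_1,\dots,Z_n)\sim\mu^n$ to a possibly random hypothesis $W\in\mathcal W$. We take it to be invariant to permutations of the data, which shuffling ensures. The variables $Z,Z'\sim\mu$ are fresh samples. The instance space is standard Borel, $\mathcal W$ is Polish, and the loss $\ell(w,z)\ge0$ is measurable and continuous in $w$. Continuity serves only to avoid measurability issues and is automatic for countable discrete $\mathcal W$.

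Let $L_\mu(w)=\mathbb E\,\ell(w,Z)$, $L_{\mathbf Z}(w)=\frac1n\sum_i\ell(w,Z_i)$ and $\mathrm{gen}(w)=L_\mu(w)-L_{\mathbf Z}(w)$. Their expectations at $w=W$ are $L_\mu$, $L_n$ and $\overline{\mathrm{gen}}$.

Fix any continuous regularizer $R:\mathcal W\to[0,\infty)$ that does not depend on $\mathbf Z$, and define
$$\mathrm{opt}(w)=L_{\mathbf Z}(w)+R(w)-\inf_{w'}\{L_{\mathbf Z}(w')+R(w')\},\qquad \overline{\mathrm{opt}}=\mathbb E\,\mathrm{opt}(W).$$
The algorithm need not use $R$. Every result holds for every $R$, including $R=0$.

### 2.2. Supersample Setting and Binarization

Draw $n$ i.i.d. pairs $(\widetilde Z_i^0,\widetilde Z_i^1)\sim\mu^2$ and independent fair bits $U_i$, and train on $(\widetilde Z_i^{U_i})_{i\le n}$. The loss $L_i^0=\ell(W,\widetilde Z_i^0)$ is a training loss if $U_i=0$ and a test loss otherwise. Its binarization is $\bar L_i^0=\lfloor L_i^0+D_i\rfloor$, where $D_i$ is an independent uniform variable on $[0,1]$. For $\ell\in[0,1]$, Dong et al. (2025, Corollary 4.3) prove
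$$|\overline{\mathrm{gen}}|=\frac2n\sum_{i=1}^n\mathbb E\,\mathbb W\big(P_{\bar L_i^0|U_i},P_{\bar L_i^0}\big).\tag{1}$$

They also introduce conditioning on the single sample $\widetilde Z_i^0$. Given $\widetilde Z_i^0=z$, the hypothesis has law $P_{W|z}:=P_{W|Z_1=z}$ if $U_i=0$, and law $P_W$ if $U_i=1$.

### 2.3. Conditional Transport Costs

A *cost* is a bounded measurable family $c_z(w,w')\ge0$ that is continuous in $(w,w')$, vanishes for $w=w'$, and satisfies the triangle inequality. It need not be symmetric. Define
$$\mathbb W[c]=\mathbb E_Z\inf_\pi\mathbb E_\pi\,c_Z(W^{\rm out},W^{\rm in}),$$
where $\pi$ ranges over couplings of $W^{\rm out}\sim P_W$ and $W^{\rm in}\sim P_{W|Z}$.

Let $\Delta_z(w,w')=\ell(w,z)-\ell(w',z)$. For a bounded loss and any such couplings,
$$\mathbb E\,\Delta_Z(W^{\rm out},W^{\rm in})=\overline{\mathrm{gen}},\qquad \mathbb E\,\Delta_{Z'}(W^{\rm out},W^{\rm in})=0.\tag{2}$$
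The second identity holds because $W^{\rm in}$ has law $P_W$ after averaging over $Z$. By the first, $|\overline{\mathrm{gen}}|\le\mathbb W[c]$ whenever $c_z\ge|\Delta_z|$. This is the usual Wasserstein generalization bound, and we seek its converse.

## 3. Converse Bounds via One-Sided Comparison

Suppose that $w$ is currently the best hypothesis and that each competitor $w'$ trails it by $A(w')$. Switching to $w'$ after one more sample $Z$ gains $\Delta_Z(w,w')-A(w')$. We consider costs that never promise more than this on average.

**Definition 3.1.** A cost $c$ is *admissible* if, for every finite $T\subseteq\mathcal W$, every $w\in T$ and every $A:T\to[0,\infty)$ with $A(w)=0$,
$$\mathbb E_Z\max_{w'\in T}\{c_Z(w,w')-A(w')\}\le\mathbb E_Z\max_{w'\in T}\{\Delta_Z(w,w')-A(w')\}.$$

The condition involves one sample and no algorithm. All results in this section rest on the next lemma. Proofs are in Appendix B.

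**Lemma 3.2.** *Assume $\ell\in[0,1]$ and let $c\le1$ be an admissible cost. Then for every learning algorithm,*
$$\mathbb W[c]\le\overline{\mathrm{gen}}+\overline{\mathrm{opt}}+\frac1{\sqrt n}.$$

### 3.1. A Loss-based Bound

Removing the binarization from (1) and adding single-sample conditioning gives
$$\mathbb W_{\rm loss}:=\frac2n\sum_{i=1}^n\mathbb E\,\mathbb W\big(P_{L_i^0|U_i,\widetilde Z_i^0},P_{L_i^0|\widetilde Z_i^0}\big)=\mathbb W\big[\,|\Delta|\,\big].$$
The equality holds because each of two distributions is at half their distance from their even mixture. Both changes can only enlarge the bound. The following theorem limits their combined effect.

**Theorem 3.3.** *Assume $\ell\in[0,1]$. Then*
$$|\overline{\mathrm{gen}}|\le\mathbb W_{\rm loss}\le\overline{\mathrm{gen}}+2\,\overline{\mathrm{opt}}+\frac2{\sqrt n}.$$

For regularized empirical risk minimization over any class, the unbinarized bound is therefore within $2/\sqrt n$ of the truth. By convexity, the same holds without conditioning.

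The right side also bounds the train-test gap of every score $\psi(\ell(W,z),z)$ that is 1-Lipschitz in its first argument. The dependence on $z$ is arbitrary, as in membership tests calibrated separately for each example.

The next two examples show that both error terms are needed.

**Example 3.4.** Let $P,Q$ be any distributions on $[0,1]$, with quantile functions $q_P,q_Q$. Let $\mu$ be uniform on $[M]\times[0,1]$, let hypotheses be subsets $w\subseteq[M]$, and take $R=0$. Set $\ell(w,(x,v))=q_P(v)$ if $x\in w$ and $q_Q(v)$ otherwise. The algorithm returns the set of sampled $x$'s.

As $M\to\infty$, the sampled $x$'s are distinct with probability tending to one. The training and test loss distributions tend to $P$ and $Q$, and
$$\overline{\mathrm{gen}}\to\int_0^1(q_Q-q_P),\qquad\overline{\mathrm{opt}}\to\int_0^1(q_P-q_Q)_+,\qquad\mathbb W_{\rm loss}\to\int_0^1|q_P-q_Q|.$$
Thus $\mathbb W_{\rm loss}=\overline{\mathrm{gen}}+2\,\overline{\mathrm{opt}}$ in the limit, for every $n$. Together with Theorem 3.3, this determines the least optimization error needed to approach a given pair $(P,Q)$, up to $1/\sqrt n$. For the pair in the introduction it is $\frac14$.

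**Example 3.5.** Let $\mu=\mathrm{Bern}(\frac12)$, $\mathcal W=\{0,1\}$, $\ell(w,z)=w$ and $R(w)=1-w$. For odd $n$, let $W$ be the majority of the data. Then $\overline{\mathrm{gen}}=\overline{\mathrm{opt}}=0$, while
$$\mathbb W_{\rm loss}=2^{-n}\binom{n-1}{(n-1)/2}\sim\frac1{\sqrt{2\pi n}}.$$

### 3.2. A Prediction-based Bound

Now let $z=(x,y)$ with finitely many labels, and let $w$ predict a probability vector $p_w(\cdot|x)$. The cross-entropy loss $\ell(w,z)=-\log p_w(y|x)$ reads one coordinate of this vector, so the others could reveal membership without affecting any training loss. Label noise prevents this. Define
$$\mathbb W_{\rm pred}=\mathbb W[c]\quad\text{for}\quad c_{(x,y)}(w,w')=D_{\mathrm{TV}}\big(p_w(\cdot|x),p_{w'}(\cdot|x)\big).$$

**Theorem 3.6.** *Assume that the cross-entropy loss takes values in $[0,B]$ and that $\mu(y|x)\ge\eta>0$ for all $x,y$. Then*
$$e^{-B}|\overline{\mathrm{gen}}|\le\mathbb W_{\rm pred}\le\frac1\eta\Big(\overline{\mathrm{gen}}+\overline{\mathrm{opt}}+\frac B{\sqrt n}\Big).$$

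This also controls a prediction-based information measure in the spirit of Harutyunyan et al. (2021). Let $\hat Y$ be a label sampled from the prediction at $\widetilde Z_i^0$. Jensen-Shannon divergence is at most $\log2$ times total variation (Lin, 1991), so $I(\hat Y;U_i|\widetilde Z_i^0)\le(\log2)\,\mathbb W_{\rm pred}$.

**Example 3.7.** Let $x$ be uniform on $[M]$, with an independent label of law $(\eta,\eta,1-2\eta)$, where $\eta\le\frac13$. A hypothesis $w\subseteq[M]$ predicts $(\frac14,\frac12,\frac14)$ on $w$ and $(\frac12,\frac14,\frac14)$ elsewhere. The algorithm returns the sampled $x$'s at which label 1 does not outnumber label 2. It minimizes the empirical risk exactly, and as $M\to\infty$,
$$\overline{\mathrm{gen}}\to\eta\log2,\qquad\mathbb W_{\rm pred}\to(1-\eta)/4.$$
Taking $n$ large shows that the factor $1/\eta$ has the right order, and that no converse holds at $\eta=0$.

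### 3.3. A Hypothesis-based Bound

Finally, we compare two hypotheses both at the evaluated sample and over the whole data distribution:
$$\mathbb W_{\rm hyp}=\mathbb W[d],\qquad d_z(w,w')=|\Delta_z(w,w')|+\mathbb E_{Z'}|\Delta_{Z'}(w,w')|.$$

**Theorem 3.8.** *Assume $\ell\in[0,1]$. Then*
$$|\overline{\mathrm{gen}}|\le\mathbb W_{\rm hyp}\le3\,\overline{\mathrm{gen}}+4\,\overline{\mathrm{opt}}+\frac4{\sqrt n}.$$

Here the transport takes place in the function space $L^1(\mu)$, yet no dimension appears. If an algorithm optimizes and generalizes, then its outputs with and without a typical sample can be coupled to have nearly the same loss function.

## 4. Extending beyond Expectations

We now compare the training and test losses within one run. Let $\hat\nu_w$ be the empirical distribution of $\ell(w,Z_1),\dots,\ell(w,Z_n)$, and let $\nu_w$ be the law of $\ell(w,Z)$. Write $\hat G_w(s)=\hat\nu_w((s,\infty))$ and $G_w(s)=\nu_w((s,\infty))$. Whenever $L_\mu(w)<\infty$,
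$$\mathbb W(\hat\nu_w,\nu_w)=\mathrm{gen}(w)+2\int_0^\infty(\hat G_w-G_w)_+\,ds.\tag{3}$$

For $v\in[0,1]^n$ and $\lambda\ge1$, define
$$K_\lambda(v)=\sup_{q\in[0,1]}\Big\{\tfrac1n\#\{i:v_i\ge1-q\}-\lambda q\Big\}.$$
Let $V$ be uniform on $[0,1]^n$. Then $K_1(V)$ is the one-sided Kolmogorov-Smirnov statistic.

**Lemma 4.1.** *For any loss $\ell\ge0$, any $B<\infty$ and any bounded measurable $\lambda:[0,B]\to[1,\infty)$, the variable*
$$\sup_{w\in\mathcal W}\Big\{\int_0^B\big(\hat G_w(s)-\lambda(s)G_w(s)\big)_+ds-\mathrm{opt}(w)\Big\}$$
*is stochastically dominated by $\int_0^BK_{\lambda(s)}(V)\,ds$.*

The proof observes that the worst hypothesis minimizes a modified empirical risk. The ranks of its losses are then controlled by a counting argument on a supersample with many columns.

### 4.1. A Uniform High-Probability Bound

**Theorem 4.2.** *Assume $\ell\in[0,1]$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*
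$$|\mathrm{gen}(w)|\le\mathbb W(\hat\nu_w,\nu_w)\le\mathrm{gen}(w)+2\,\mathrm{opt}(w)+\sqrt{\frac{2\log(1/\delta)}n}.$$

One event covers all iterates of all training procedures, however they are selected, and the size of the class costs nothing. For a single hypothesis with a $\mathrm{Bern}(\frac12)$ loss,
$$\mathbb W(\hat\nu_w,\nu_w)-\mathrm{gen}(w)=2\big(L_{\mathbf Z}(w)-\tfrac12\big)_+.$$
Letting $n\to\infty$ and then $\delta\to0$, the central limit theorem shows that the constant $2$ under the root is optimal already in this case.

### 4.2. Unbounded Loss Functions

For a general loss, define
$$J=\int_0^\infty\sqrt{\Pr(\ell(W,Z)>s)}\,ds.$$
This is finite if the test loss has a moment of some order above two. For $\ell\in[0,1]$ it is at most $\sqrt{L_\mu}$, so the next bound improves when the population risk is small.

**Theorem 4.3.** *Assume that $J$ and $\overline{\mathrm{opt}}$ are finite. Then*
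$$|\overline{\mathrm{gen}}|\le\mathbb E\,\mathbb W(\hat\nu_W,\nu_W)\le\overline{\mathrm{gen}}+2\,\overline{\mathrm{opt}}+J\sqrt{8/n}.$$

Dong et al. (2025) handle unbounded losses through the indicators $\delta_j\bar L_i^0=\mathbb 1\{\bar L_i^0\ge j\}$, whose training and test means are denoted $\delta_jL_n$ and $\delta_jL_\mu$. With $d_{\mathrm{JS}}^{-1}(p,a)=\sup\{q\in[0,1]:d_{\mathrm{JS}}(p\|q)\le a\}$, their expression for the population risk is
$$\hat L=\sum_{j\ge1}d_{\mathrm{JS}}^{-1}\Big(\delta_jL_n,\frac1n\sum_{i=1}^nI(\delta_j\bar L_i^0;U_i)\Big).$$
They prove $\hat L=L_\mu$ provided that $\delta_jL_n\le\delta_jL_\mu$ at every level $j$, and they list this precondition as a limitation. The cost of dropping it is as follows.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3,*
$$L_\mu\le\hat L\le L_\mu+4\,\overline{\mathrm{opt}}+4J\sqrt{2/n}.$$

## 5. Related Works and Limitations

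Exact information-theoretic characterizations of the generalization error are known for the Gibbs algorithm (Aminian et al., 2021) and for interpolating algorithms under 0-1 loss (Wang & Mao, 2023). Dong et al. (2025) reach general algorithms through binarization, and Lu et al. (2026) extend the binary Jensen-Shannon identity to other supersample designs. To our knowledge, no converse for unbinarized Wasserstein bounds was known for general algorithms.

The closest earlier idea is the "almost positivity" lemma of Mukherjee et al. (2006). For an approximate empirical risk minimizer, a leave-one-out loss is at least the corresponding training loss, up to order $n$ times the optimization error. That estimate is vacuous unless the optimization error is below order $1/n$. Our bounds compare distributions and do not lose the factor $n$. Shalev-Shwartz et al. (2010) characterize the generalization of approximate minimizers by on-average stability, which compares means.

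The proof of Lemma 3.2 follows the interpolation method for the Sudakov-Fernique inequality (Chatterjee, 2005) and the comparison of Lévy processes through generators (Bergenthum & Rüschendorf, 2007). The lemma is related to the contraction principle of Ledoux & Talagrand (1991). Applying that principle requires symmetrization, which loses constant factors and brings in uniform deviations of both signs. Only one sign is controlled by $\overline{\mathrm{gen}}+\overline{\mathrm{opt}}$. The counting lemma behind Section 4 is a known weak saturation bound (Terekhov, 2026), extending Alon (1985) and Balogh et al. (2012).

Closeness of training and test outputs in distribution was studied by Nakkiran & Bansal (2020). Yeom et al. (2018) show that membership inference is possible without overfitting, and Carlini et al. (2022) build attacks on the per-example loss distributions that define $\mathbb W_{\rm loss}$. For Lipschitz scores of the loss, Theorem 3.3 shows that an advantage beyond order $1/\sqrt n$ requires overfitting or incomplete optimization.

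Our results have several limitations. Tightness holds up to the stated error terms, and we do not claim that the constants in Theorem 3.8 or Section 4.2 are optimal. The optimization error is measured against a global minimum and may be hard to certify in nonconvex problems. Wasserstein distance also cannot be replaced by the mutual information of the raw loss. In Example 3.11 of Dong et al. (2025), gradient descent reaches the empirical minimizer and generalizes, but $I(L_i^0;U_i)$ does not vanish.

## 6. Conclusion

Binarization makes a Wasserstein generalization bound exact by discarding the shape of the loss distribution. We have shown that the discarded amount is at most twice the optimization error plus a term of order $1/\sqrt n$, and that this is sharp. For algorithms that optimize well, generalization of the mean loss therefore implies generalization of its distribution and, under label noise, of the predictions themselves.

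## A. Prerequisite Lemmas

**Lemma A.1** (Kantorovich-Rubinstein duality). *Let $c(w,w')$ be a cost, let $P,Q$ be distributions on $\mathcal W$, and let $(w_k)$ be a dense sequence. The minimal expected cost over couplings of $w\sim P$ and $w'\sim Q$ equals $\sup_m\{\mathbb E_Pm-\mathbb E_Qm\}$. Here $m$ ranges over the countable family*
$$m(w)=\min_{k\le k_0}\{q_k+c(w,w_k)\},\qquad k_0\in\mathbb N,\ q_k\in\mathbb Q.$$
*Each such $m$ satisfies $m(w)-m(w')\le c(w,w')$.*

*Proof.* The last claim is the triangle inequality, and it shows that the supremum is at most the minimal cost. By Villani (2009, Theorem 5.10), the minimal cost is the supremum of $\mathbb E_P\varphi-\mathbb E_Q\chi$ over bounded continuous pairs with $\varphi(w)-\chi(w')\le c(w,w')$. For such a pair, $m(w)=\inf_k\{\chi(w_k)+c(w,w_k)\}$ satisfies $\varphi\le m\le\chi$. Truncate the infimum, approximate the values $\chi(w_k)$ by rationals, and use bounded convergence. □

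**Lemma A.2** (Massart, 1990; Reeve, 2024, Corollary 2). *For all $x\ge0$, $\Pr(K_1(V)>x)\le e^{-2nx^2}$.*

**Lemma A.3** (Topsøe, 2000). *For $p,q\in[0,1]$ with $0<p+q<2$, let $\Lambda(p,q)=\frac{(p-q)^2}{(p+q)(2-p-q)}$. Then*
$$\tfrac12\Lambda(p,q)\le d_{\mathrm{JS}}(p\|q)\le(\log2)\Lambda(p,q).$$

**Lemma A.4.** *For $\lambda>1$, $\mathbb E\,K_\lambda(V)\le\frac1{2n(\lambda-1)}$.*

*Proof.* We use the classical Pollaczek-Khinchine argument for queues. Let $\tau=1/(\lambda n)$. Place $k\le n$ independent uniform points in $[0,1)$ and repeat them with period 1. With $N_k$ their counting measure, set
$$Y_k(x)=\sup_{t\ge0}\{\tau N_k([x-t,x])-t\},\qquad y_k=\mathbb E\,Y_k(0).$$
A full period contributes $k\tau-1<0$, so the supremum may be restricted to $t<1$. Hence $K_\lambda(V)$ has the law of $\lambda Y_n(0)$.

The periodic function $Y_k$ jumps by $\tau$ at each point $x_i$, and otherwise decreases at unit speed until it reaches zero. The net change of $Y_k^2$ over a period is zero, so
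$$2\int_0^1Y_k(x)\,dx=\sum_{i=1}^k\big(2\tau Y_k(x_i-)+\tau^2\big).$$
The left limit $Y_k(x_i-)$ counts only the other $k-1$ points. By rotation invariance it has the law of $Y_{k-1}(0)$. Taking expectations gives
$$y_k=k\tau(y_{k-1}+\tau/2)\le(y_{k-1}+\tau/2)/\lambda.$$
Since $y_0=0$, we obtain $y_n\le\tau/(2(\lambda-1))$. Multiply by $\lambda$. □

A set is *increasing* if it is closed under increasing any coordinate. The next lemma is a form of Terekhov (2026, Theorem 1.3) for complete partite hypergraphs. We include a short proof.

**Lemma A.5.** *Let $F:[N]^n\to\mathbb R$. Suppose each $u\in[N]^n$ lies in a box $C(u)=C_1(u)\times\dots\times C_n(u)$ such that $F(v)<F(u)$ for all other $v\in C(u)$. Then for every increasing $\mathcal O\subseteq[N]^n$,*
$$\#\{u:(|C_1(u)|,\dots,|C_n(u)|)\in\mathcal O\}\le|\mathcal O|.$$

*Proof.* On functions $h:[N]^n\to\mathbb R$, consider the divided differences
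$$\partial_uh=\sum_{v\in C(u)}h(v)\prod_{i=1}^n\ \prod_{k\in C_i(u)\setminus\{v_i\}}\frac1{v_i-k}.$$
These functionals are linearly independent. In a nontrivial combination, take $u$ with the largest $F(u)$ among those that appear. Then $h(u)$ has a nonzero coefficient in $\partial_u$ and occurs in no other term.

The monomials $h_a(v)=\prod_iv_i^{a_i-1}$, for $a\in[N]^n$, form a basis. A divided difference on $r$ points annihilates polynomials of degree at most $r-2$, so $\partial_uh_a=0$ if $a_i<|C_i(u)|$ for some $i$. If the size vector of $C(u)$ lies in $\mathcal O$, this happens for every $a\notin\mathcal O$. All such $\partial_u$ therefore lie in a space of dimension $|\mathcal O|$. □

## B. Omitted Proofs

### Proof of Lemma 3.2

For a bounded function $h(w,z)$, write $\mathrm{gen}_h(w)=\mathbb E_Zh(w,Z)-\frac1n\sum_ih(w,Z_i)$.

*Step 1: duality.* Fix $\epsilon>0$. For each $z$, apply Lemma A.1 to $c_z$, $P_W$ and $P_{W|z}$. Let $m(\cdot,z)$ be the first $\epsilon$-optimal function in a fixed enumeration of the family. Then $m$ is measurable and continuous in $w$, and
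$$m(w,z)-m(w',z)\le c_z(w,w')\le1.\tag{4}$$
After subtracting a function of $z$, we may assume $|m|\le\frac12$. By permutation invariance,
$$\mathbb E\,\mathrm{gen}_m(W)\ge\mathbb W[c]-\epsilon.$$

*Step 2: reduction to suprema.* Put $r(w)=L_\mu(w)+R(w)$ and $S(h)=\sup_w\{\mathrm{gen}_h(w)-r(w)\}$. Let $\ell_0=\ell-\frac12$. Then $S(\ell_0)=-\inf_w\{L_{\mathbf Z}(w)+R(w)\}$, so
$$\mathrm{gen}(w)+\mathrm{opt}(w)=r(w)+S(\ell_0).$$
It follows that
$$\mathrm{gen}_m(W)-\mathrm{gen}(W)-\mathrm{opt}(W)\le S(m)-S(\ell_0).$$
Both suprema are bounded random variables, and it remains to show
$$\mathbb E\,S(m)\le\mathbb E\,S(\ell_0)+1/\sqrt n.\tag{5}$$
By continuity and monotone convergence, it suffices to prove (5) with both suprema restricted to a finite $T\subseteq\mathcal W$.

*Step 3: Poisson interpolation.* Extend the dataset to an i.i.d. sequence, and let $(N_s)$ be an independent Poisson process of unit rate. Define the $\mathbb R^T$-valued process
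$$X_s^h=s\,\mathbb E_Zh(\cdot,Z)-\sum_{i\le N_s}h(\cdot,Z_i).$$
This is a compound Poisson process with drift. Its generator is
$$\mathcal G_h\phi(a)=\mathbb E_Z\big[\phi(a-h(\cdot,Z))-\phi(a)+\langle\nabla\phi(a),h(\cdot,Z)\rangle\big].$$

Let $\xi$ be a standard Gaussian vector in $\mathbb R^T$, let $\sigma>0$, and take
$$\phi(a)=\mathbb E_\xi\max_{w\in T}\{a_w+\sigma\xi_w-nr(w)\}.$$
This function is smooth, with bounded first and second derivatives.

Given $a$ and $\xi$, put $b=a+\sigma\xi-nr$. Let $w^*$ be its almost surely unique maximizer, and let $A(w')=b_{w^*}-b_{w'}\ge0$. The gradient $\nabla\phi(a)$ is the law of $w^*$, so
$$\mathcal G_h\phi(a)=\mathbb E_\xi\mathbb E_Z\max_{w'\in T}\{h(w^*,Z)-h(w',Z)-A(w')\}.$$
By (4) and admissibility, $\mathcal G_m\phi\le\mathcal G_{\ell_0}\phi$ everywhere.

Now let $\widetilde X^{\ell_0}$ be a copy of $X^{\ell_0}$ independent of $X^m$. For $0<s<n$,
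$$\frac d{ds}\mathbb E\,\phi\big(X_s^m+\widetilde X_{n-s}^{\ell_0}\big)=\mathbb E\big[(\mathcal G_m\phi-\mathcal G_{\ell_0}\phi)\big(X_s^m+\widetilde X_{n-s}^{\ell_0}\big)\big]\le0.$$
Comparing $s=n$ with $s=0$ and letting $\sigma\to0$ gives
$$\mathbb E\max_{w\in T}\{X_n^m(w)-nr(w)\}\le\mathbb E\max_{w\in T}\{X_n^{\ell_0}(w)-nr(w)\}.\tag{6}$$

*Step 4: return to $n$ samples.* If $|h|\le\frac12$, then $|X_n^h(w)-n\,\mathrm{gen}_h(w)|\le\frac12|N_n-n|$ for all $w$. Also $\mathbb E|N_n-n|\le\sqrt n$. Apply this to each side of (6) and divide by $n$ to obtain (5). Finally, let $\epsilon\to0$. □

### Proof of Theorem 3.3

The function $c_z=(\Delta_z)_+$ is a cost bounded by 1. For $A\ge0$ with $A(w)=0$,
$$\max_{w'}\{(\Delta_z(w,w'))_+-A(w')\}=\max_{w'}\{\Delta_z(w,w')-A(w')\}.\tag{7}$$
Indeed, $w'=w$ contributes zero to both sides, and terms with $\Delta_z<0$ are nonpositive on both sides. Thus $c$ is admissible.

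Since $|\Delta_z|=2c_z-\Delta_z$, identity (2) gives $\mathbb W_{\rm loss}=2\,\mathbb W[c]-\overline{\mathrm{gen}}$. Lemma 3.2 now gives the upper bound. The lower bound follows from (2). □

### Proof of Theorem 3.6

Write $p=p_w(\cdot|x)$ and $p'=p_{w'}(\cdot|x)$. All their coordinates are at least $e^{-B}$, so $|\Delta_{(x,y)}(w,w')|\le e^BD_{\mathrm{TV}}(p,p')$. With (2), this gives the lower bound.

For the upper bound, $1-1/t\le\log t$ and $\max_yp'_y/p_y\ge1$ imply
$$D_{\mathrm{TV}}(p,p')=\sum_yp'_y\Big(1-\frac{p_y}{p'_y}\Big)_+\le\max_y\log\frac{p'_y}{p_y}=\max_y\Delta_{(x,y)}(w,w')\le B.$$

Fix $T,w,A$ as in Definition 3.1, and set $\Gamma(x,y)=\max_{w'\in T}\{\Delta_{(x,y)}(w,w')-A(w')\}\ge0$. Because $A\ge0$ and $\eta\le1$, we have $\eta\Delta-A\le\eta(\Delta-A)$. Therefore
$$\max_{w'\in T}\{\eta D_{\mathrm{TV}}(p,p')-A(w')\}\le\eta\max_y\Gamma(x,y)\le\sum_y\mu(y|x)\,\Gamma(x,y).$$
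Averaging over $x$ shows that $\eta D_{\mathrm{TV}}$ is admissible. Apply Lemma 3.2 after dividing the loss, the regularizer and this cost by $B$. □

### Proof of Theorem 3.8

Let $c'(w,w')=\mathbb E_{Z'}(\Delta_{Z'}(w,w'))_+$, which is a cost. By Jensen's inequality and (7),
$$\max_{w'}\{c'(w,w')-A(w')\}\le\mathbb E_{Z'}\max_{w'}\{\Delta_{Z'}(w,w')-A(w')\},$$
so $c'$ is admissible. The left side of Definition 3.1 is convex in the cost, so $c_z=\frac12((\Delta_z)_++c')$ is admissible too.

We have $d_z=4c_z-\Delta_z-\mathbb E_{Z'}\Delta_{Z'}$, and (2) gives $\mathbb W_{\rm hyp}=4\,\mathbb W[c]-\overline{\mathrm{gen}}$. Apply Lemma 3.2. The lower bound follows from $d_z\ge|\Delta_z|$. □

### Proof of Lemma 4.1

Let $\kappa(v)=\int_0^BK_{\lambda(s)}(v)\,ds$. If $v_{[k]}$ is the $k$-th largest coordinate of $v$, then
$$K_\lambda(v)=\max_{k\le n}\big(k/n-\lambda(1-v_{[k]})\big)_+.$$
Hence $\kappa$ is nonnegative, continuous and nondecreasing in each coordinate.

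*Step 1: reduction to finitely many pairs.* The expression inside the supremum is continuous in $w$, because
$$\int_0^B|G_w-G_{w'}|\,ds\le\mathbb E_Z\min(|\Delta_Z(w,w')|,B),$$
and similarly for $\hat G$. The integral of a positive part is the supremum of the integrals over sets $E\subseteq[0,B]$ that are finite unions of rational intervals. The variable in the lemma is thus a supremum over countably many pairs $t=(w,E)$.

For a finite set $T$ of pairs and $\theta\in(0,1)$, put
$$S=\max_{(w,E)\in T}\Big\{\theta\int_E(\hat G_w-\lambda G_w)\,ds-\mathrm{opt}(w)\Big\}.$$
It suffices to prove $\Pr(S>x)\le\Pr(\kappa(V)>x)$ for all $x$. The lemma then follows by letting $\theta\to1$ and enlarging $T$.

*Step 2: the maximizer is an empirical risk minimizer.* With $|\cdot|$ denoting length, define
$$g_t(z)=\ell(w,z)-\theta\,\big|E\cap[0,\ell(w,z)]\big|,\qquad\rho(t)=R(w)+\theta\int_E\lambda G_w\,ds.$$
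The pairs attaining $S$ are exactly the minimizers of $\frac1n\sum_ig_t(Z_i)+\rho(t)$. Let $t^*=(w^*,E^*)$ be the first of them in a fixed order.

Since $\theta<1$, $g_t(z)$ is a strictly increasing function of $\ell(w,z)$. Hence
$$V_i^*:=\mu\{z:g_{t^*}(z)<g_{t^*}(Z_i)\}=\mu\{z:\ell(w^*,z)<\ell(w^*,Z_i)\}.$$
If $\ell(w^*,Z_i)>s$, then $V_i^*\ge1-G_{w^*}(s)$. This gives
$$\hat G_{w^*}(s)-\lambda(s)G_{w^*}(s)\le K_{\lambda(s)}(V^*)$$
for every $s$. As $\mathrm{opt}\ge0$ and $K_\lambda\ge0$, we conclude that $S\le\kappa(V^*)$.

*Step 3: counting on a supersample.* Draw an i.i.d. array $(Z_{i,k})_{i\le n,\,k\le N}$ from $\mu$. Each $u\in[N]^n$ selects the dataset $(Z_{i,u_i})_{i\le n}$. Let $t(u)$ be its minimizer from Step 2 and $F(u)$ the minimum value. Define
$$C_i(u)=\{u_i\}\cup\{k:g_{t(u)}(Z_{i,k})<g_{t(u)}(Z_{i,u_i})\}.$$
For any $v\ne u$ in the box $C(u)$, evaluating $t(u)$ on the dataset selected by $v$ shows that $F(v)<F(u)$. So Lemma A.5 applies to every realization of the array.

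Let $u$ be uniform and independent of the array, and put $V_i^N=(|C_i(u)|-1)/N$. The set $\{\kappa>x\}$ is increasing, so Lemma A.5 gives
$$\Pr(\kappa(V^N)>x)\le\Pr\big(\kappa(\lfloor NV\rfloor/N)>x\big)\le\Pr(\kappa(V)>x).$$

The selected dataset has law $\mu^n$, and the unselected entries are independent of it. Given the selected dataset, $NV_i^N$ is therefore binomial with parameters $N-1$ and $V_i^*$. Thus $V^N\to V^*$ in distribution as $N\to\infty$. Since $\{\kappa>x\}$ is open,
$$\Pr(S>x)\le\Pr(\kappa(V^*)>x)\le\liminf_{N\to\infty}\Pr(\kappa(V^N)>x)\le\Pr(\kappa(V)>x).\qquad\square$$

### Proof of Theorem 4.2

Apply Lemma 4.1 with $B=1$ and $\lambda\equiv1$, followed by Lemma A.2. With probability at least $1-\delta$, every $w$ satisfies
$$\int_0^1(\hat G_w-G_w)_+\,ds\le\mathrm{opt}(w)+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
Substitute this into (3). The lower bound holds because $\mathrm{gen}(w)=\int(G_w-\hat G_w)\,ds$. □

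### Proof of Theorem 4.3

Let $G(s)=\mathbb E\,G_W(s)=\Pr(\ell(W,Z)>s)$. For $\epsilon>0$, take
$$\lambda(s)=1+\big(2n(G(s)+\epsilon)\big)^{-1/2}.$$
We have $(\hat G_w-G_w)_+\le(\hat G_w-\lambda G_w)_++(\lambda-1)G_w$. Lemmas 4.1 and A.4 then give
$$\begin{aligned}\mathbb E\int_0^B(\hat G_W-G_W)_+\,ds&\le\overline{\mathrm{opt}}+\int_0^B\Big(\frac1{2n(\lambda-1)}+(\lambda-1)G\Big)ds\\&\le\overline{\mathrm{opt}}+\sqrt{\frac2n}\int_0^B\sqrt{G+\epsilon}\,ds.\end{aligned}$$
Letting $\epsilon\to0$ and then $B\to\infty$ yields
$$\mathbb E\int_0^\infty(\hat G_W-G_W)_+\,ds\le\overline{\mathrm{opt}}+J\sqrt{2/n}.\tag{8}$$
Now $L_\mu\le J$ is finite, and so is $L_n$ by (8). Taking expectations in (3) proves the upper bound. The lower bound follows from $|\mathrm{gen}(w)|\le\mathbb W(\hat\nu_w,\nu_w)$. □

### Proof of Corollary 4.4

Write $p_j=\delta_jL_n$ and $q_j=\delta_jL_\mu$. Averaging over the rounding variable gives
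$$p_j=\mathbb E\int_{j-1}^j\hat G_W\,ds,\qquad q_j=\mathbb E\int_{j-1}^jG_W\,ds.$$
Thus $\sum_jq_j=L_\mu$, and $\sum_j(p_j-q_j)_+$ is at most the left side of (8).

Given $U_i=0$ or $U_i=1$, the indicator $\delta_j\bar L_i^0$ is $\mathrm{Bern}(p_j)$ or $\mathrm{Bern}(q_j)$ respectively. Hence $I(\delta_j\bar L_i^0;U_i)=d_{\mathrm{JS}}(p_j\|q_j)$. It remains to show that $q'=d_{\mathrm{JS}}^{-1}(p,d_{\mathrm{JS}}(p\|q))$ satisfies
$$0\le q'-q\le4(p-q)_+.\tag{9}$$

If $p\le q$, then $q'=q$, since $d_{\mathrm{JS}}(p\|\cdot)$ is strictly increasing on $[p,1]$. If $p=1$, then $q'=1$ and (9) holds.

Otherwise $q<p<1$ and $q'\ge p$. By continuity, $d_{\mathrm{JS}}(p\|q')\le d_{\mathrm{JS}}(p\|q)$, so Lemma A.3 gives $\Lambda(p,q')\le\frac32\Lambda(p,q)$. Put $a=q'-p$ and $b=p-q\le p$. Using $2-p-q'\le2-p-q$, we get
$$\frac{a^2}{2p+a}\le\frac{3b^2}{2p},\qquad\text{and hence}\qquad a^2\le3b^2+\tfrac32ab.$$
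This forces $a\le3b$, which proves (9). Summing over $j$ and applying (8) completes the proof. □
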